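\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Ex}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Soft Maxima from Hard Maxima: Short Proofs of the\\ Chu--Raginsky Bounds for Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chu and Raginsky estimated two soft maxima of a finite Gaussian process, the quenched Gibbs average and the quenched free energy, in terms of the divergence of the Gibbs measure from the uniform distribution. We give short proofs of these estimates, with the same or better constants. The low-temperature lower bound follows from Sudakov minoration by factoring a difference of squares. The other lower bounds follow from Sudakov minoration on a random subset of the index set. No Gaussian integration by parts, replicas, or calculus in the temperature variable is needed. The argument also dispenses with independence, and a refinement shows that the lower bound on the Gibbs average holds at every temperature with exactly the Sudakov constant.
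\end{abstract}

\section{Introduction and summary of results}

The expected maximum of a Gaussian process on $n$ well-separated points is governed by $\sqrt{\log n}$. When the maximum is smoothed by a positive temperature, the role of $\log n$ passes to an information divergence, as shown by \citet{CR25}. The purpose of this note is to derive their result from the two classical facts behind the zero-temperature case, using little more than convexity.

Let $X=(X_t)_{t\in T}$ be a centered Gaussian process with $2\le n:=|T|<\infty$. Put
\[
\sigma^2:=\max_{t\in T}\Ex X_t^2,\qquad a:=\min_{s\ne t}\big(\Ex|X_s-X_t|^2\big)^{1/2},
\]
and assume $a>0$. The first fact is the bound $\Ex e^{\lambda X_t}\le e^{\lambda^2\sigma^2/2}$. The second is Sudakov minoration \citep[Lemma~2.4.2]{Tal14}: for a universal constant $c>0$,
\begin{equation}\label{eq:sud}
\Ex\max_{t\in S}X_t\ge ca\sqrt{\log|S|}\qquad\text{for every nonempty }S\subseteq T.
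\end{equation}
Throughout, $c$ is any constant for which Sudakov minoration is valid, the optimal one included.

For an inverse temperature $\beta\ge0$, let $Z(\beta):=\sum_t e^{\beta X_t}$ and let $\nu_\beta(t):=e^{\beta X_t}/Z(\beta)$ be the Gibbs measure, so that $\nu_0$ is uniform. Write $\langle\mu,X\rangle:=\sum_t\mu(t)X_t$. The \emph{quenched Gibbs average} and the \emph{quenched free energy} are
\[
g(\beta):=\Ex\langle\nu_\beta,X\rangle,\qquad \phi(\beta):=\frac1\beta\,\Ex\log\frac{Z(\beta)}{n},\qquad \phi(0):=0.
\]
They will be compared with the expected Kullback--Leibler and R\'enyi divergences
\[
D(\beta):=\Ex D(\nu_\beta\|\nu_0),\qquad D_{1/2}(\beta):=\Ex D_{1/2}(\nu_\beta\|\nu_0),
\]
where $D(\mu\|\nu):=\sum_t\mu(t)\log\frac{\mu(t)}{\nu(t)}$ and $D_{1/2}(\mu\|\nu):=-2\log\sum_t\sqrt{\mu(t)\nu(t)}$.

The main result of \citet{CR25} consists of the following five inequalities, which are Theorems~1--5 in the arXiv version of their paper:
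\begin{enumerate}
\item $g(\beta)\le\sqrt{2\sigma^2D(\beta)}$ for all $\beta\ge0$.
\item $g(\beta)\ge ca\sqrt{D(\beta)}$ for all $\beta\ge\beta_*$, where $\beta_*<\infty$ depends on the covariance of $X$.
\item $g(\beta)\ge c\sigma\sqrt{D(\beta)}$ for all $\beta\ge0$, if the $X_t$ are i.i.d.
\item $\phi(\beta)\le\sqrt{2\sigma^2D_{1/2}(\beta)}$ for all $\beta\ge0$.
\item $\phi(\beta)\ge\frac{c\sigma}{2}\sqrt{D_{1/2}(\beta)}$ for all $\beta\ge0$, if the $X_t$ are i.i.d.
\end{enumerate}
We prove all five, under the same numbers. In the second we obtain an explicit and smaller threshold. We prove the third and fifth for arbitrary covariances, with $a/\sqrt2$ in place of $\sigma$; these two numbers agree in the i.i.d.\ case. A separate refinement, on which none of the five proofs depends, removes the threshold $\beta_*$ altogether. The only nonelementary result we quote is \eqref{eq:sud}, which defines the constant in the statements and is also an input to the original proofs.

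\subsection{Related work}

The lower bounds of \citet{CR25} rest on a two-replica formula for $g$, obtained by Gaussian integration by parts, and on the monotonicity in $\beta$ of the participation ratio $\sum_t\nu_\beta(t)^2$. Their second inequality then comes from differentiating $g-ca\sqrt D$ and letting $\beta\to\infty$, and their third from a split into two temperature ranges. Both of their free energy bounds are obtained by integrating over temperatures. All of these steps are avoided here. Their proof of the first inequality is already short, and we repeat it for completeness. Their Theorem~6, a packing inequality of a different kind, is not treated in this note.

Two later papers give multiscale bounds. \citet{CR26} develop a positive-temperature version of generic chaining; its i.i.d.\ building block again uses integration by parts and the participation ratio. \citet{Liu26} characterizes information-constrained Gaussian optimal transport by a truncated rate-distortion integral. His lower bound applies the majorizing measure theorem to a random subset of a type class and passes to a high-dimensional limit. Up to a universal factor, our Lemma~\ref{lm:key} can be deduced from his Theorem~1, or from Lemma~8 of \citet{CR26} and the softmax comparison of \citet{Cha05}. We therefore claim no novelty for its order of magnitude. Our contribution is the direct proof and the retention of the Sudakov constant.

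The idea of controlling information by maximizing over a random subset is not new either. Besides \citet{Liu26}, see the random packing in \citet[proof of Theorem~3]{Liu23} and the divergence bounds for best-of-$k$ sampling in \citet{Bei24}. We sample from $T$ itself, without replacement, so that \eqref{eq:sud} applies to every sample. Mixing with the uniform measure then deals with the integrality of the sample size, and no limit has to be taken.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} collects standard identities and proves the subsampling lemma. Sections~\ref{sec:gibbs} and~\ref{sec:free} treat $g$ and $\phi$, and complete the proof of the five inequalities. Section~\ref{sec:sharp} contains the refinement, and Section~\ref{sec:rem} applies it to the Random Energy Model.

\section{Preliminaries and an auxiliary result}\label{sec:prelim}

The quantities $g,\phi,D,D_{1/2}$ all vanish at $\beta=0$, so we assume $\beta>0$ in the proofs.

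\subsection{Some identities from information theory}

Let $\psi(\beta):=\beta\phi(\beta)=\Ex\log(Z(\beta)/n)$. This function is convex by H\"older's inequality. Jensen's inequality, applied to the average over $T$ and to $\Ex$ respectively, gives the two bounds
\begin{equation}\label{eq:ann}
0\le\psi(\lambda)\le\lambda^2\sigma^2/2,\qquad\lambda\ge0.
\end{equation}
Substituting the formula for $\nu_\beta$ into the definitions of the divergences, we find
\begin{equation}\label{eq:id}
\beta g(\beta)=\psi(\beta)+D(\beta),\qquad \beta\phi(\beta)=2\psi(\beta/2)+D_{1/2}(\beta).
\end{equation}
Both divergences are nonnegative. Both are at most $\log n$, because $\nu_\beta(t)\le1$ and $\sum_t\sqrt{\nu_\beta(t)}\ge1$. Finally, for any probability measure $\mu$ on $T$, possibly depending on $X$, expanding the inequality $\Ex D(\mu\|\nu_\lambda)\ge0$ gives the Gibbs variational inequality
\begin{equation}\label{eq:var}
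\psi(\lambda)+\Ex D(\mu\|\nu_0)\ge\lambda\,\Ex\langle\mu,X\rangle.
\end{equation}

\subsection{Sudakov minoration on a random subset}

In view of \eqref{eq:id}, we want lower bounds on expressions of the form $\psi(\beta)+R$.

\begin{lemma}\label{lm:key}
For all $\beta\ge0$ and $0\le R\le\log n$, we have $\psi(\beta)+R\ge\beta ca\sqrt{R/2}$.
\end{lemma}

\begin{proof}
By \eqref{eq:ann} we may assume $R>0$. Put $x:=e^R$ and $k:=\lceil x\rceil$, so that $2\le k\le n$ and $k\le2x$. Let $S$ be a uniformly random $k$-element subset of $T$, independent of $X$. Let $\mu$ be the conditional law, given $X$, of the almost surely unique maximizer of $X$ on $S$. A point can be this maximizer only if it lies in $S$, so $\mu(t)\le k/n$.

For $\varepsilon\in[0,1]$, set $\mu_\varepsilon:=(1-\varepsilon)\nu_0+\varepsilon\mu$. Since $X$ is centered, \eqref{eq:sud} gives
\begin{equation}\label{eq:gain}
\Ex\langle\mu_\varepsilon,X\rangle=\varepsilon\,\Ex\max_{t\in S}X_t\ge ca\sqrt{\varepsilon^2\log k}.
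\end{equation}
By Jensen's inequality,
\[
e^{D(\mu_\varepsilon\|\nu_0)}\le n\sum_t\mu_\varepsilon(t)^2=1-\varepsilon^2+\varepsilon^2n\sum_t\mu(t)^2\le1+\varepsilon^2(k-1).
\]
Choose $\varepsilon^2=(x-1)/(k-1)$, so that $D(\mu_\varepsilon\|\nu_0)\le R$. As $x=(1-\varepsilon^2)\cdot1+\varepsilon^2k$, the convexity of $u\log u$ gives $x\log x\le\varepsilon^2k\log k$. Hence $\varepsilon^2\log k\ge Rx/k\ge R/2$. Now apply \eqref{eq:var} to $\mu_\varepsilon$ with $\lambda=\beta$.
\end{proof}

\section{Bounds on the quenched Gibbs average}\label{sec:gibbs}

\subsection{Upper bound via the variational inequality}

\begin{theorem}\label{th:gup}
For all $\beta\ge0$, we have $g(\beta)\le\sqrt{2\sigma^2D(\beta)}$.
\end{theorem}

\begin{proof}
By \eqref{eq:var} with $\mu=\nu_\beta$ and by \eqref{eq:ann}, $D(\beta)\ge\lambda g(\beta)-\lambda^2\sigma^2/2$ for all $\lambda\ge0$. Take $\lambda=g(\beta)/\sigma^2$, which is nonnegative by \eqref{eq:id}.
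\end{proof}

\subsection{A low-temperature lower bound via a difference of squares}

The next proof does not need Lemma~\ref{lm:key}. It is enough to keep the largest term of $Z(\beta)$.

\begin{theorem}\label{th:low}
For all $\beta\ge\beta_*:=2\sqrt{\log n}/(ca)$, we have $g(\beta)\ge ca\sqrt{D(\beta)}$.
\end{theorem}

\begin{proof}
Write $L=\log n$ and $D=D(\beta)\le L$. Since $Z(\beta)\ge\max_te^{\beta X_t}$, \eqref{eq:sud} gives $\psi(\beta)\ge\beta ca\sqrt L-L$. By \eqref{eq:id},
\[
\beta\big(g(\beta)-ca\sqrt D\big)\ge\beta ca\big(\sqrt L-\sqrt D\big)-(L-D)=\big(\sqrt L-\sqrt D\big)\big(\beta ca-\sqrt L-\sqrt D\big).
\]
Both factors are nonnegative when $\beta ca\ge2\sqrt L$.
\end{proof}

\begin{remark}
This covers every temperature covered by the original proof. The threshold in \citet{CR25} is chosen so that $g(\beta)\le\beta c^2a^2/4$ from that point on. At our $\beta_*$ we have $\beta_*g(\beta_*)>\psi(\beta_*)\ge\log n=\beta_*^2c^2a^2/4$, so their threshold is larger.
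\end{remark}

\subsection{A lower bound at all temperatures}

\begin{theorem}\label{th:gall}
For all $\beta\ge0$, we have $g(\beta)\ge ca\sqrt{D(\beta)/2}$. In particular, $g(\beta)\ge c\sigma\sqrt{D(\beta)}$ if the $X_t$ are i.i.d.
\end{theorem}

\begin{proof}
Take $R=D(\beta)$ in Lemma~\ref{lm:key}; the left-hand side is then $\beta g(\beta)$, by \eqref{eq:id}. In the i.i.d.\ case, $a=\sqrt2\,\sigma$.
\end{proof}

\section{Bounds on the quenched free energy}\label{sec:free}

The second identity in \eqref{eq:id} lets us treat $\phi$ directly, without passing through $g$.

\subsection{Upper bound via convexity}

\begin{theorem}\label{th:fup}
For all $\beta\ge0$, we have $\phi(\beta)\le\sqrt{2\sigma^2D_{1/2}(\beta)}$.
\end{theorem}

\begin{proof}
Let $\lambda:=\phi(\beta)/\sigma^2$, which lies in $[0,\beta/2]$ by \eqref{eq:ann}. Using the convexity of $\psi$ twice, together with $\psi(0)=0$ and \eqref{eq:ann}, we get
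\[
2\psi(\beta/2)\le\psi(\lambda)+\psi(\beta-\lambda)\le\frac{\lambda^2\sigma^2}{2}+(\beta-\lambda)\phi(\beta)=\beta\phi(\beta)-\frac{\phi(\beta)^2}{2\sigma^2}.
\]
By \eqref{eq:id}, this says that $D_{1/2}(\beta)\ge\phi(\beta)^2/(2\sigma^2)$.
\end{proof}

\subsection{A lower bound at all temperatures}

\begin{theorem}\label{th:fall}
For all $\beta\ge0$, we have $\phi(\beta)\ge\frac{ca}{2}\sqrt{D_{1/2}(\beta)}$. In particular, $\phi(\beta)\ge\frac{c\sigma}{\sqrt2}\sqrt{D_{1/2}(\beta)}$ if the $X_t$ are i.i.d.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lm:key} at inverse temperature $\beta/2$ with $R=D_{1/2}(\beta)/2$; the left-hand side is then $\beta\phi(\beta)/2$, by \eqref{eq:id}.
\end{proof}

All five inequalities of the introduction are now proved.

\section{A refinement: the Sudakov constant at all temperatures}\label{sec:sharp}

The factor $\sqrt2$ lost in Lemma~\ref{lm:key} can be recovered by estimating the divergence of $\mu_\varepsilon$ more carefully. The extra ingredient is a property of the binary relative entropy. The ratio $\rho$ below and its minimum at $1-q$ go back to \citet{Hoe63}; for $k=2$, the resulting entropy bound appears in \citet{Top01}.

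\begin{theorem}\label{th:sharp}
For all $\beta\ge0$ and $0\le R\le\log n$, we have $\psi(\beta)+R\ge\beta ca\sqrt R$. Consequently,
\[
g(\beta)\ge ca\sqrt{D(\beta)}\qquad\text{and}\qquad\phi(\beta)\ge ca\sqrt{D_{1/2}(\beta)/2}\qquad\text{for all }\beta\ge0.
\]
\end{theorem}

\begin{proof}
Assume $R>0$, and define $k$ and $\mu_\varepsilon$ as in the proof of Lemma~\ref{lm:key}, but now take $\varepsilon^2=R/\log k$. By \eqref{eq:var} and \eqref{eq:gain}, the first claim follows once we show that $D(\mu_\varepsilon\|\nu_0)\le\varepsilon^2\log k$.

Put $q:=1/k$ and $p:=q+\varepsilon(1-q)$. The density $n\mu_\varepsilon$ has mean one under $\nu_0$ and takes values between $1-\varepsilon=\frac{1-p}{1-q}$ and $1-\varepsilon+\varepsilon k=\frac pq$. Bounding $u\log u$ by its chord over this interval gives
\[
D(\mu_\varepsilon\|\nu_0)\le\delta(p),\qquad\text{where }\ \delta(z):=z\log\frac zq+(1-z)\log\frac{1-z}{1-q}.
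\]
Moreover $p\ge1-q$, because the choice of $k$ and the concavity of the logarithm on $[1,k]$ give
\[
\varepsilon\ge\varepsilon^2\ge\frac{\log(k-1)}{\log k}\ge\frac{k-2}{k-1}.
\]
We have $\delta(q)=\delta'(q)=0$ and $\delta''(z)=w(z):=\frac1z+\frac1{1-z}$. By Taylor's formula, for $0<z<1$,
\[
\delta(z)=(z-q)^2\rho(z),\qquad\rho(z):=\int_0^1(1-u)\,w\big(q+u(z-q)\big)\,du.
\]
The function $w'$ is increasing and is odd about $1/2$. Hence, for $1-q\le z<1$,
\[
\rho'(z)=\int_0^1u(1-u)\,w'\big(q+u(z-q)\big)\,du\ge\int_0^1u(1-u)\,w'\big(q+u(1-2q)\big)\,du=0,
\]
since the last integrand changes sign under $u\mapsto1-u$. As $\delta$ is continuous at $1$, it follows that
\[
\delta(p)\le\Big(\frac{p-q}{1-q}\Big)^2\delta(1)=\varepsilon^2\log k.
\]
This proves the first claim. The other two follow from it as in Theorems~\ref{th:gall} and~\ref{th:fall}.
\end{proof}

\begin{remark}
As $\beta\to\infty$, we have $g(\beta)\to\Ex\max_tX_t$ and $D(\beta)\to\log n$. The best universal constant in the all-temperature lower bound on $g$ is therefore exactly the best constant in Sudakov minoration.
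\end{remark}

\begin{remark}
The lower bounds hold for any centered integrable process that satisfies \eqref{eq:sud}, with ties for the maximum broken by a fixed ordering of $T$. The upper bounds need only $\Ex e^{\lambda X_t}\le e^{\lambda^2\sigma^2/2}$ for all $t$ and all real $\lambda$.
\end{remark}

\section{Application: the Random Energy Model}\label{sec:rem}

In the Random Energy Model, $n=2^N$ and the $X_t$ are i.i.d.\ with variance $N/2$, so that $a^2=2\sigma^2=N$. The quenched pressure is $P_N(\beta):=\frac1N\Ex\log Z(\beta)=\log2+\psi(\beta)/N$. Its limit as $N\to\infty$ is known \citep[Chapter~9]{Bov06} to be
\[
P(\beta):=\log2+\max_{0\le r\le\log2}\big(\beta\sqrt r-r\big)=
\begin{cases}
\log2+\beta^2/4,&\beta\le2\sqrt{\log2},\\
\beta\sqrt{\log2},&\beta\ge2\sqrt{\log2}.
\end{cases}
\]
The finite-$N$ bounds in \citet[Theorem~7]{CR25} involve an implicit threshold and the divergence $D$. Our estimates give bounds in terms of $P$ alone, of which the upper one is classical.

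\begin{theorem}
For all $N\ge1$ and $\beta\ge0$, we have $P(c\beta)\le P_N(\beta)\le P(\beta)$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:sharp} with $R=Nr$ gives $\psi(\beta)/N\ge c\beta\sqrt r-r$ for every $r\in[0,\log2]$. Theorem~\ref{th:gup} and \eqref{eq:id} give $\psi(\beta)/N\le\beta\sqrt r-r$ for $r=D(\beta)/N\in[0,\log2]$.
\end{proof}

\end{document}
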